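\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{One Scorer for All Classes: The Projection Dimension of Randomized Multi-class Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first variant of RandomBoost assigns an input $x\in\R^d$ to the class $r$ that maximizes $F(P_rx)$, where $P_1,\dots,P_k$ are Gaussian $n\times d$ matrices and the scorer $F$ is shared by all classes. We determine when this sharing costs no accuracy. Call the matrices universal if measurable scorers approach the Bayes risk on every distribution with no mass at $x=0$. For $k\ge3$ and $d\ne2$, the matrices are almost surely universal exactly when $n\ge d+1$. For $k=2$ the threshold is $n\ge d$.

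When $n>d$, almost surely every Borel labeling of the nonzero inputs is realized by a $[-1,1]$-valued scorer with margin $2/\lceil d/(n-d)\rceil$. This value is optimal and does not depend on $k$. When $n<d$, one noiseless problem keeps all matrices and all scorers as close to chance level as we wish. When $n=d\ge3$ and $k\ge3$, almost surely every labeling is realized by a scorer that need not be measurable. Yet with positive probability, tending to one as $k$ grows, measurable scorers cannot even approximate one of the constant labelings on Gaussian inputs. The case $n=d=2$, $k\ge3$ remains open.
\end{abstract}

\section{Introduction}

A multi-class classifier usually keeps one score function per class. When there are many classes it is attractive to learn a single function and let it serve all of them. Such a model is more constrained than the one it replaces, so the first thing to establish is whether it can still express the best decision rule.

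Paisitkriangkrai, Shen, Shi and van den Hengel \cite{RB} brought this idea to boosting. Their algorithm RBoost$^{\rm rank}$ draws a random matrix $P_r$ for each class. It then trains one ensemble $F$ so that $F(P_yx)>F(P_rx)$ for each example $(x,y)$ and each $r\ne y$. The method performs well in their experiments. Their single-vector margin theorem, however, concerns only their second algorithm, and they leave the influence of the size of the matrices to future work.

The difficulty is that one point of the projected space can play several roles. If $P_sx=P_rx'$, then the score of class $s$ at $x$ is also the score of class $r$ at $x'$. These coincidences link inputs into chains, along which the requirements on $F$ may conflict. We show that, for injective Gaussian matrices, the outcome depends on whether the chains have bounded length.

The paper makes four contributions. Throughout, inputs are nonzero, because all classes tie at the origin.
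\begin{itemize}
\item We find the least projection dimension at which Gaussian matrices almost surely allow a shared scorer to approach the Bayes risk on every distribution. It is $d$ for two classes. It is $d+1$ for any larger number of classes, provided $d\neq2$.

\item For $n>d$ we show that, almost surely, one scorer reproduces the score differences of any $k$ Borel scorers. We compute the exact worst-case margin and the exact worst-case number of unrestricted binary classifiers. Neither depends on $k$. We deduce that regularized RBoost$^{\rm rank}$ with trees of depth $d+1$ is Bayes consistent.

\item For $n<d$ we construct a noiseless problem on which every scorer is close to chance level, even if the matrices are learned. The same holds for any fixed $n$ if the weak classifiers are trees of depth less than $d$.

\item For $n=d\ge3$ and $k\ge3$ we find an obstruction that is invisible in the training error. Almost surely all finite training sets with distinct inputs can be fitted. Nevertheless, with positive probability, the error on some constant labeling stays bounded away from zero.
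\end{itemize}
The next section places these results among earlier ones.

\section{Related work}

Four lines of research bear on our question.

{\em Random projections and linear classifiers.}
Gaussian projections preserve large margins \cite{AV} and the separation of convex classes \cite{BMR}. Multi-class and single-vector versions appear in \cite{Shi,RB}. Linear classifiers on class-dependent features are studied in \cite{DS}, and the dimension needed by randomized feature maps in \cite{KMS,CMW}. These results restrict the classifier that follows the embedding. Our lower bounds hold for every measurable scorer.

{\em Reductions and consistency.}
Single-call reductions pass the class index to the learner as an extra input \cite{SS,ASS}, so that different classes never compete for the same point. RBoost$^{\rm rank}$ has no such input. Neither do networks that distinguish tasks only through random square matrices \cite{Cheung}. The consistency of regularized boosting rests on the density of tree ensembles \cite{Breiman}, on estimation bounds \cite{LV} and on calibration of the loss \cite{Zhang}. We reuse these three arguments. The new step is to show that sharing adds no approximation error.

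{\em Projections of measures.}
A random linear map is injective almost everywhere for a fixed measure of small dimension \cite{BGS}. This says nothing about all measures at once. In the other direction, grids built from kernel vectors are the classical obstruction in discrete tomography \cite{MPS,Dym}. Our bound for $n<d$ combines such grids with a counting argument.

{\em Group actions.}
Spectral gaps are known to obstruct measurable solutions of combinatorial problems that have non-measurable ones \cite{CK}. Local spectral gap theorems for dense subgroups of Lie groups \cite{BISG} assume algebraic matrix entries, which Gaussian matrices almost surely lack. We follow another classical idea, the absence of invariant measures on frequency directions \cite{Furstenberg,Burger}, which has relatives in \cite{IS,DD}. We implement it with the defect measures of Tartar \cite{Tartar} and G\'erard \cite{Gerard}. Our algebraic lemma for $n>d$ is related to Amitsur's theorem on generic matrices \cite{Formanek} and to local linear dependence of operators \cite{BS}.

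We know of no earlier result that determines the projection dimension needed for a shared scorer to reach the Bayes risk on all distributions.

{\bf Notation.}
There are $k\ge2$ classes, indexed by $[k]=\{1,\dots,k\}$. Inputs lie in $\R^d$ and $P_1,\dots,P_k\in\R^{n\times d}$. The matrices are called Gaussian if all their entries are independent $\mathcal N(0,1)$ variables; a common rescaling changes nothing. The norm $\|\cdot\|$ is Euclidean. For a distribution of $(X,Y)$ on $\R^d\times[k]$, the Bayes risk is $R^*$.

\section{Our approach}

We first give the scorer complete freedom. Any limitation that remains is then due to sharing and projection.

\begin{dfn}[Shared Scorer and Universality]
A scorer is a Borel function $F:\R^n\to\R$. Its prediction $c_F(x)$ is the smallest $r$ maximizing $F(P_rx)$, and its risk is $R(F)=\Pr(c_F(X)\ne Y)$. The matrices are \emph{universal} if $\inf_FR(F)=R^*$ for every distribution with $\Pr(X=0)=0$.
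\end{dfn}

\begin{thm}[Exact Threshold]\label{thm:main}
Let the matrices be Gaussian. If $k=2$, they are almost surely universal if and only if $n\ge d$. If $k\ge3$ and $d\ne2$, they are almost surely universal if and only if $n\ge d+1$.
\end{thm}

This follows from the theorems below. Theorem~\ref{thm:above} covers $n>d$, Theorem~\ref{thm:below} covers $n<d$, and Theorems~\ref{thm:square}(a) and~\ref{thm:obstruction}(a),(c) cover $n=d$.

\subsection{Sharing a scorer above the input dimension}

For $n\ge2d$ the ranges of the matrices meet only at the origin, and sharing is easy. For $d<n<2d$ every two ranges intersect in a nonzero subspace. Inputs with a density avoid these intersections, but a general distribution can be concentrated on them. The next theorem resolves all the resulting conflicts at once.

\begin{thm}[Lossless Sharing and Optimal Margin]\label{thm:above}
Let $n>d$ and $L=\lceil d/(n-d)\rceil$. Gaussian matrices almost surely have the following properties.
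\begin{itemize}
\item[(a)] For all Borel functions $g_1,\dots,g_k:\R^d\to\R$ there is a scorer $F$ with
\[
F(P_rx)-F(P_sx)=g_r(x)-g_s(x)\qquad(x\ne0,\ r,s\in[k])
\]
and $\sup|F|\le(2L-1)\max_r\sup|g_r|$.
\item[(b)] For every Borel labeling $y:\R^d\setminus\{0\}\to[k]$ there is a scorer $F:\R^n\to[-1,1]$ with
\[
F(P_{y(x)}x)-F(P_rx)\ge 2/L\qquad(x\neq0,\ r\ne y(x)).
\]
The labeling is also realized by a weighted vote of $\lceil\log_2(L+1)\rceil$ Borel classifiers $\R^n\to\{-1,1\}$.
\item[(c)] For the labeling $y\equiv2$, neither the margin nor the number of classifiers in (b) can be improved.
\end{itemize}
\end{thm}

The worst-case margin thus rises from $2/d$ at $n=d+1$ to $2$ at $n=2d$, however many classes there are. The binary classifiers in (b) are unrestricted. To obtain a learning guarantee we approximate the scorer by trees.

Let $\mathcal H$ be the set of $\{-1,1\}$-valued decision trees on $\R^n$ of depth at most $d+1$, with axis-parallel splits at rational thresholds. For finitely supported weights $w\ge0$ put $F_w=\sum_{h\in\mathcal H}w_hh$. With the logistic loss $\lambda(t)=\ln(1+e^{-t})$, the regularized problem of \cite{RB} is to minimize
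\begin{equation}\label{eq:primal}
\frac1m\sum_{i=1}^m\sum_{r\ne y_i}\lambda\bigl(F_w(P_{y_i}x_i)-F_w(P_rx_i)\bigr)+\nu\|w\|_1 .
\end{equation}

\begin{thm}[Consistency]\label{thm:consistent}
Let $n\ge d+1$. Gaussian matrices almost surely have the following property. Take any distribution with $\Pr(X=0)=0$, and let $\hat F_m$ minimize \eqref{eq:primal} to within $1/m$ on $m$ independent examples, with $\nu=m^{-1/4}$. Then $\mathbb E\,R(\hat F_m)\to R^*$.
\end{thm}

A single draw of the matrices therefore serves all these distributions and all sample sizes.

\subsection{Sharing a scorer below the input dimension}

If $n<d$ but $kn\ge d$, the $k$ Gaussian projections together still determine the input. One might hope that comparing their scores recovers enough of this information. In the worst case it recovers essentially none.

Say that a scorer has \emph{order} $q$ if it is a sum of Borel functions, each depending on at most $q$ coordinates. Every scorer has order $n$. An ensemble of trees of depth $q$ has order $q$.

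\begin{thm}[Chance Level]\label{thm:below}
Fix $n,k,d$, an order $q\le n$ with $1\le q<d$, and $\epsilon>0$. There is a labeling $y$ of $[0,1]^d$, constant on the cells of a finite grid, such that for $X$ uniform on $[0,1]^d$,
\[
\Pr\bigl(c_F(X)=y(X)\bigr)\le 1/k+\epsilon
\]
for all matrices $P_1,\dots,P_k\in\R^{n\times d}$ and all scorers $F$ of order $q$.
\end{thm}

The labeling is chosen before the matrices. Taking $q=n$ covers all scorers when $n<d$. Taking $q=d-1$ shows that, for fixed $n$, the depth in Theorem~\ref{thm:consistent} is within one of the least possible.

\subsection{Sharing a scorer at the input dimension}

Square Gaussian matrices lose no information, and in several respects they appear to be sufficient.

\begin{thm}[What Square Matrices Can Do]\label{thm:square}
Let $n=d$ and let the matrices be Gaussian.
\begin{itemize}
\item[(a)] If $k=2$, they are almost surely universal.
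\item[(b)] If $d\ge2$, then almost surely every labeling of $\R^d\setminus\{0\}$ is realized by some function $F$, not necessarily measurable. In particular, every finite training set with distinct nonzero inputs is fitted by a Borel scorer.
\item[(c)] If $d$ is even, they are universal on an event of positive probability, for every $k$.
\end{itemize}
\end{thm}

By (b), no finite set of examples can show that the model is inadequate when $d\ge2$. It can nevertheless fail on the simplest possible task.

\begin{thm}[What Square Matrices Cannot Do]\label{thm:obstruction}
Let $n=d$ and $k\ge3$, and let the matrices be Gaussian.
\begin{itemize}
\item[(a)] For each $d\ge3$ there is $p_d>0$ such that, with probability at least $1-(1-p_d)^{\lfloor k/3\rfloor}$, some class $y$ satisfies
\[
\sup_F\ \Pr\bigl(c_F(X)=y\bigr)<1,\qquad X\sim\mathcal N(0,I_d).
\]
\item[(b)] Fix $d\ge3$ and any law of $X$ with a density. Then $\sup_F\Pr(c_F(X)=k)\to0$ in probability as $k\to\infty$.
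\item[(c)] If $d=1$, the matrices are almost surely not universal.
\end{itemize}
\end{thm}

Part (b) singles out class $k$ only because that class never wins a tie. By symmetry, the same conclusion holds for the strict wins of any given class.

\subsection{Discussion}

{\bf The role of measurability.}
For $d\ge3$ and $k\ge3$, Theorems~\ref{thm:square}(b) and~\ref{thm:obstruction}(a) hold together with positive probability. On that event a constant label is predicted perfectly by a function built with the axiom of choice, while the errors of measurable scorers are bounded away from zero. This resembles the Banach--Tarski paradox. Predicting class $y$ forces $F$ to decrease under each map $P_rP_y^{-1}$. Each sublevel set of $F$ must then be almost mapped into itself by all products of these maps, and the products mix space too well to allow this.

The obstruction is not confined to constant labels. If the least error for the constant label is $\eta>0$, we may relabel any region of probability $\eta/2$ and the least error remains at least $\eta/2$.

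{\bf Data of low intrinsic dimension.}
Our threshold asks one draw to serve every distribution. A distribution fixed before the draw can need fewer dimensions. Suppose that $X$ is concentrated on a set of zero $n$-dimensional Hausdorff measure that omits the origin. The embedding theorem of \cite{BGS}, applied to the vectors $X\otimes e_r\in\R^{kd}$, shows that $(x,r)\mapsto P_rx$ is almost surely injective off a null set. Sharing then costs nothing. Conversely, Theorem~\ref{thm:below}, applied inside a subspace of dimension $s$, gives $s$-dimensional data on which any prescribed $n<s$ fails.

\section{Conclusion}

One projected dimension beyond the input dimension lets a single scorer replace any finite number of class-specific scorers, with a worst-case margin that is independent of the number of classes. For three or more classes and $d\ne2$, an almost sure guarantee requires this extra dimension.

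We have not settled the case $n=d=2$, $k\ge3$, so the threshold there is either $2$ or $3$. In the plane the stabilizer of a point preserves a frequency direction, and the last step of Lemma~\ref{lem:mixing} fails. Rates of convergence in Theorem~\ref{thm:consistent} and in Theorem~\ref{thm:obstruction}(b) are also left open.

\appendices

\section{Proof of Theorem \ref{thm:above}}

A \emph{word} with $t$ steps is a list of classes $s_1,r_1,s_2,r_2,\dots,s_t,r_t$ in which consecutive entries differ. A \emph{walk} along this word is a sequence of nonzero inputs $x_0,\dots,x_t$ with
\[
P_{s_i}x_{i-1}=P_{r_i}x_i\qquad(1\le i\le t).
\]

\begin{IEEEproof}
Almost surely all $P_r$ are injective and, by Lemma~\ref{lem:walk}, there is no walk with $L$ steps. Part (a) is then Lemma~\ref{lem:glue} with $S=\R^d\setminus\{0\}$.

For (b), draw an arrow from $P_{y(x)}x$ to $P_rx$ for every $x\neq0$ and $r\ne y(x)$. Suppose that an arrow belonging to $x$ ends at $P_rx=P_{y(x')}x'$, where an arrow belonging to $x'$ begins. Then $r\ne y(x')$, since otherwise injectivity gives $x=x'$ and $r=y(x)$. The inputs of a directed path with $t$ arrows therefore form a walk with $t-1$ steps, and so $t\le L$.

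Let $D(z)\in\{0,\dots,L\}$ be the length of the longest directed path starting at $z$. The set $\{D\ge t+1\}$ is the union over $s\neq r$ of the sets
\[
P_s\{x\ne0:\ y(x)=s,\ D(P_rx)\ge t\},
\]
so $D$ is Borel by induction on $t$. It drops by at least one along each arrow. Hence $F=2D/L-1$ has the stated margin. The binary digits of $D$, converted to signs and weighted by powers of two, give the vote.

For (c), the system $P_1x_i=P_2x_{i+1}$, $1\le i<L$, has $Ld$ unknowns and $(L-1)n$ equations. Since $(L-1)(n-d)<d$, it has a nonzero solution, and by injectivity every $x_i$ is nonzero. If $c_F(x_i)=2$ for all $i$, then
\[
F(P_2x_1)>F(P_1x_1)=F(P_2x_2)>\cdots>F(P_1x_L).
\]
This chain has $L$ strict inequalities. If $|F|\le1$, one of the gaps is at most $2/L$. Also $F$ takes at least $L+1$ values, while a vote of $T$ binary classifiers takes at most $2^T$.
\end{IEEEproof}

Two lemmas remain to be proved. The first agrees with a naive count of equations. The count is not a proof, because the same matrix can occur many times in a word.

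\begin{lem}\label{lem:walk}
If $n>d$ and $L=\lceil d/(n-d)\rceil$, Gaussian matrices almost surely admit no walk with $L$ steps.
\end{lem}

\begin{IEEEproof}
There are finitely many words, so fix one. Put $j=n-d$. Then $(L+1)j\ge n$ and $L+1\le n$. For invertible $n\times n$ matrices $A_1,\dots,A_k$, define
\begin{equation}\label{eq:prefix}
W_0=I,\qquad W_t=A_{r_t}^{-1}A_{s_t}W_{t-1}.
\end{equation}

\emph{Step 1: for some choice of the $A_r$, the matrices $W_0,\dots,W_L$ are linearly independent.}
Take a basis $e_0,\dots,e_{n-1}$ and prescribe $A_{s_t}e_{t-1}=e_t$ and $A_{r_t}e_t=e_t$ for $1\le t\le L$. Since $r_t\ne s_{t+1}$, no matrix receives two prescriptions with the same argument. Since $s_t\ne r_t$, none receives two with the same value. The prescriptions thus extend to permutation matrices, and these satisfy $W_te_0=e_t$.

\emph{Step 2: for generic $A_r$ and generic row vectors $a_1,\dots,a_j$, the rows $a_iW_t$ with $i\le j$ and $0\le t\le L$ have rank $n$.}
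Work in the polynomial ring $\C[A,a]$ in all entries. Let $\tilde W_t$ be $W_t$ with inverses replaced by adjugates. It is a nonzero scalar multiple of $W_t$.

Suppose that the rows $a_i\tilde W_t$ have rank less than $n$ over the fraction field. There are at least $n$ of them, so they contain a minimal dependent family $v_0,\dots,v_\rho$ with $\rho<n$. Its relation $\sum_lc_lv_l=0$ is unique up to a scalar. By Cramer's rule the $c_l$ can be taken to be $\rho\times\rho$ minors, up to sign, and these are homogeneous of degree $\rho$ in $a$. Divide them by their greatest common divisor. They now have no common factor and are homogeneous in $a$ of a common degree $\delta\le\rho<n$. A polynomial relation with no common factor is unique up to a nonzero complex constant.

For $g\in\SL_n(\C)$, the substitution $A_r\mapsto gA_rg^{-1}$, $a_i\mapsto a_ig^{-1}$ is a ring automorphism that sends each $v_l$ to $v_lg^{-1}$. By uniqueness it multiplies $(c_l)$ by a constant $\chi(g)$. The map $\chi$ is multiplicative and $\SL_n(\C)$ is perfect, so $\chi=1$. Now take $g=\zeta I$, where $\zeta$ is a primitive $n$-th root of unity. This substitution multiplies $(c_l)$ by $\zeta^{-\delta}$. Hence $n$ divides $\delta$, and $\delta=0$.

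The relation therefore has the form $\sum_ia_i\sum_tc_{it}(A)\tilde W_t=0$. The $a_i$ are independent variables, so each inner sum vanishes. Some coefficient is nonzero, which makes the $\tilde W_t$ linearly dependent over $\C(A)$. This contradicts Step~1.

\emph{Step 3.}
Choose a complex point at which the rank is $n$, the $A_r$ are invertible and the $a_i$ are independent. After a change of basis, the $a_i$ are the last $j$ coordinate functionals. With the $a_i$ fixed in this way, some $n\times n$ minor is a nonzero polynomial in $A$. It is almost surely nonzero at real Gaussian matrices.

Complete each $P_r$ to a Gaussian matrix $A_r$ by appending $j$ columns. A walk then satisfies $(x_t,0)=W_t(x_0,0)$. Thus $a_iW_t(x_0,0)=0$ for all $i$ and $t$, which forces $x_0=0$.
\end{IEEEproof}

\begin{lem}\label{lem:glue}
Let the $P_r$ be injective, and let $S\subseteq\R^d\setminus\{0\}$ be a Borel set containing no walk with $L$ steps, where $L\geq1$ is any integer. Then the conclusion of Theorem~\ref{thm:above}(a) holds for $x\in S$.
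\end{lem}

\begin{IEEEproof}
Form a bipartite multigraph on disjoint copies of $S$ and $\bigcup_rP_rS$, with an edge labeled $r$ between $x$ and $P_rx$. By injectivity, distinct edges at any vertex have distinct labels. Non-backtracking paths between inputs are therefore exactly the walks in $S$.

A cycle, including a pair of parallel edges, would give arbitrarily long walks. So the graph is a forest. Its degrees are at most $k$ and its paths contain at most $L$ inputs, so its components are finite. Root each component at its lexicographically first input. There is a unique function $\phi$ on the vertices that vanishes at the roots and satisfies
\begin{equation}\label{eq:potential}
\phi(P_rx)=\phi(x)+g_r(x)
\end{equation}
on every edge. Let $F=\phi$ on $\bigcup_rP_rS$ and $F=0$ elsewhere. Equation \eqref{eq:potential} gives the required differences. Each projected point is within $2L-1$ edges of its root, which gives the bound on $F$.

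For a fixed word, the starting points of walks in $S$ form a Borel set, and the later inputs are linear functions of the first. Only finitely many words occur. Hence the path to the root, and with it $F$, is Borel.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:consistent}}

\begin{IEEEproof}
For $f\in\R^k$ put $\ell_y(f)=\sum_{r\ne y}\lambda(f_y-f_r)$. Let $Q(F)$ be the expectation of $\ell_Y$ at the scores $(F(P_rX))_r$. Let $Q^*$ be the infimum of $\mathbb E\,\ell_Y(g(X))$ over Borel maps $g:\R^d\to\R^k$. It equals the expectation of the least conditional loss, and it is approached by bounded maps $g$.

\emph{Approximation.}
The loss depends only on score differences. Apply Theorem~\ref{thm:above}(a) to the first $d+1$ rows of the matrices. It follows that bounded scorers depending on the first $d+1$ coordinates approach $Q^*$. The span of $\mathcal H$ contains the indicators of rational orthants in these coordinates. Such scorers can therefore be approximated from this span in $L^1$ of the sum of the laws of the $P_rX$. The loss is Lipschitz and $\mathcal H=-\mathcal H$, so $\inf_wQ(F_w)=Q^*$.

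\emph{Estimation.}
Comparison with $w=0$ shows that the weights of $\hat F_m$ satisfy $\|w\|_1\le km^{1/4}$. The class $\mathcal H$ has finite VC dimension. By symmetrization and contraction, the expected largest difference between empirical and true loss on this ball is $O(m^{1/4}m^{-1/2})$. For each fixed $w$ we obtain
\[
\mathbb E\,Q(\hat F_m)\le Q(F_w)+\nu\|w\|_1+O(m^{-1/4}).
\]
Hence $\mathbb E\,Q(\hat F_m)\to Q^*$.

\emph{Calibration.}
Fix conditional class probabilities $p$ and put $G(f)=\sum_yp_y\ell_y(f)$. Let $a$ maximize $p$, let $b$ maximize $f$, and suppose $\Delta=p_a-p_b>0$. Exchanging $f_a$ and $f_b$ lowers $G$ by $\Delta(\ell_a(f)-\ell_b(f))\ge0$. By convexity, replacing both entries by their mean does not increase $G$.

At the resulting point, the derivative of $G$ in the direction $e_a-e_b$ is at most $2\lambda'(0)\Delta=-\Delta$. The second derivative in this direction is everywhere at most $k$, since $\lambda''\le1/4$. Thus $G(f)-\inf G\ge\Delta^2/(2k)$. Taking expectations and using Jensen's inequality gives
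\[
\mathbb E\,R(\hat F_m)-R^*\le\sqrt{2k\bigl(\mathbb E\,Q(\hat F_m)-Q^*\bigr)}\longrightarrow0 .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:below}}

\begin{IEEEproof}
Each score $F(P_rx)$ is a sum of $\binom nq$ terms, giving $N=k\binom nq$ terms in all. Each term depends on $q<d$ linear forms in $x$. So the $l$-th term is constant along some unit direction $u_l$.

\emph{A finite problem.}
Let $\Lambda=\{0,\dots,M-1\}^N$ with $M\ge N$. Consider $N$ real functions on $\Lambda$, the $l$-th of which does not depend on the $l$-th coordinate. Group them into $k$ sums as above, and call the resulting prediction $\Lambda\to[k]$ \emph{admissible}.

An admissible map is determined by the signs of at most $H=k^2M^N$ linear forms in $J=NM^{N-1}$ variables. The standard count of faces in a hyperplane arrangement bounds the number of these maps by $(2eH/J)^J=\exp(o(M^N))$ as $M\to\infty$.

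Give $\Lambda$ independent uniform labels. Let $\beta_M$ be the expectation of the largest fraction of labels matched by an admissible map. Hoeffding's inequality and a union bound give $\beta_M\to1/k$. Fix $M$ with $\beta_M\le1/k+\epsilon/2$.

\emph{Placing it in $\R^d$.}
Fix numbers $t_l>\sqrt d+M\sum_{l'<l}t_{l'}$, and put $h(a)=\sum_la_lt_lu_l$ for $a\in\Lambda$. Whatever the directions $u_l$ are, these points are more than $\sqrt d$ apart and have norm at most $B=M\sum_lt_l$. For every $x$, the map $a\mapsto c_F(x+h(a))$ is admissible.

\emph{Choosing the labels.}
Give the unit cells $c+[0,1)^d$, $c\in\Z^d$, independent uniform labels $y(c)$. For an injective map $\omega:\Lambda\to\Z^d\cap[-B-1,B+1]^d$, let $b(c,\omega)$ be the largest fraction of the labels $y(c+\omega(a))$ matched by an admissible map. These variables have mean $\beta_M$, and their dependence in $c$ has finite range. There are finitely many $\omega$. By Chebyshev's inequality, for large $K$ there is a labeling such that
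\[
K^{-d}\sum_{c\in\{0,\dots,K-1\}^d}b(c,\omega)\le\beta_M+\epsilon/4\qquad\text{for every }\omega .
\]
This choice does not involve the matrices or the scorer.

Let $X=c+U$ be uniform on $[0,K)^d$, where the cell $c$ and the offset $U\in[0,1)^d$ are independent. Given $U$, the map $\omega(a)=\lfloor U+h(a)\rfloor$ is one of the injective maps above. So the accuracy at $X+h(a)$, averaged over $a$, is at most $\beta_M+\epsilon/4$. The laws of $X+h(a)$ and $X$ differ by at most $dB/K$ in total variation. Take $K\ge4dB/\epsilon$ and rescale the cube.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:square}}

\begin{IEEEproof}
For (a) and (c), fix a distribution and an integer $M\geq2$. It is enough to delete a Borel set of probability at most $1/M$ so that walks in the remainder have bounded length. Lemma~\ref{lem:glue}, with $g_r$ the indicator that a fixed Bayes rule predicts $r$, then gives $R(F)\le R^*+1/M$.

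(a) With two classes, walks are orbit segments of $\sigma=P_2^{-1}P_1$ or of its inverse. Almost surely no eigenvalue of $\sigma$ is a root of unity, so $\sigma$ has no nonzero periodic point. We use the usual marker construction \cite{KM}. Cover $\R^d\setminus\{0\}$ by open sets $O_1,O_2,\dots$ with $O_l\cap\sigma^iO_l=\emptyset$ for $0<|i|<M$. Define
\[
B_l=O_l\setminus\bigcup_{l'<l}\ \bigcup_{|i|<M}\sigma^iB_{l'},\qquad B=\bigcup_lB_l .
\]
The sets $\sigma^iB$, $0\le i<M$, are disjoint, and each meets every orbit segment of $2M-1$ points. Delete the least probable one.

(b) Consider the graph of Lemma~\ref{lem:glue} with $S=\R^d\setminus\{0\}$. A cycle gives a nonzero fixed vector of a matrix $W_t$ from \eqref{eq:prefix}, with $A_r=P_r$ and $t\ge1$. This matrix is a nontrivial reduced word in the $P_r$ and their inverses. It is not identically $I$, since $\GL_d(\mathbb Q)$ contains free groups of every finite rank when $d\ge2$.

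By Amitsur's theorem, matrices with independent indeterminate entries lie in a division subring of the matrix ring over the field of rational functions \cite{Formanek}. So $\det(W_t-I)$ is a nonzero rational function of the entries. There are countably many words, and hence the graph is almost surely a forest.

Use the axiom of choice to select a root in each component, and solve \eqref{eq:potential} with $g_r(x)=\ind[y(x)=r]$. For a finite training set, keep the values of $F$ at the points $P_rx_i$ and set $F=0$ elsewhere.

(c) Consider the open set of tuples of invertible matrices such that
\begin{equation}\label{eq:pingpong}
\max(\|P_rv\|,\|P_sv\|)>2,\qquad\max(\|P_r^{-1}v\|,\|P_s^{-1}v\|)>2
\end{equation}
for all unit vectors $v$ and all $r\ne s$. To see that it is nonempty, let $\Pi_r$ be orthogonal projections onto pairwise complementary subspaces of dimension $d/2$. Their kernels are also pairwise complementary, so $P_r=t\Pi_r+t^{-1}(I-\Pi_r)$ satisfies \eqref{eq:pingpong} for large $t$.

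List the inputs and projected points of a walk in order. By \eqref{eq:pingpong}, each interior vertex has a neighbor with at least twice its norm. Once a move fails to halve the norm, every later move therefore at least doubles it. So walks whose norms stay within a bounded ratio have bounded length.

Choose $C>0$ such that $\ln\|x\|$ changes by at most $C$ between consecutive inputs of any walk. Partition the inputs by the residue of $\lfloor\ln\|x\|/C\rfloor$ modulo $M$, and delete the least probable part. A walk in the remainder cannot cross a deleted shell, so its norms stay within a bounded ratio.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:obstruction}}

\begin{IEEEproof}
(a) For classes $r<s<y$, put $A=P_rP_y^{-1}$ and $B=P_sP_y^{-1}$. With some probability $p_d>0$, the pair $(A,B)$ lies in the open set of Lemma~\ref{lem:dense}. Disjoint triples of classes are independent, so at least one triple has this property with the stated probability. Fix such a triple. Let $\Sigma$ be the semigroup generated by $A$ and $B$, and let $\mu$ be the law of $P_yX$.

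Suppose that $\Pr(c_{F_N}(X)=y)\to1$. Predicting $y$ requires strict wins over $r$ and $s$. Hence the set
\[
E_N=\{z:\ F_N(z)\le\max(F_N(Az),F_N(Bz))\}
\]
satisfies $\mu(E_N)\to0$. The density of $\mu$ is bounded below on compact sets, so $\ind_{E_N}\to0$ in $L^1_{\rm loc}$. For each $g\in\Sigma$, the set $\{z:F_N(z)\le F_N(gz)\}$ lies in a fixed finite union of invertible linear images of $E_N$. Its indicator therefore also tends to zero in $L^1_{\rm loc}$.

Let $t_N$ be a median of $F_N$ under $\mu$, and put $U_N=\{F_N\le t_N\}$ and $V_N=\{F_N\ge t_N\}$. Both sets have measure at least $1/2$. If $z\in U_N$ and $gz\in V_N$, then $F_N(z)\le F_N(gz)$. This contradicts Lemma~\ref{lem:mixing}.

(b) Rename the matrix of class $k$ as $P_0$, and use one infinite Gaussian sequence $P_0,P_1,\dots$ for all $k$. Put $A_r=P_rP_0^{-1}$ and let $\mu$ be the law of $P_0X$. The quantity in question has the same distribution as
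\[
\alpha_k=\sup_F\ \mu\{z:\ F(z)>F(A_rz)\text{ for }1\le r<k\}.
\]
This is a measurable function of the matrices: by Fatou's lemma, $F$ can be restricted to a countable family that is dense for local convergence in measure. The sequence $\alpha_k$ is nonincreasing, and $\Sigma=\{A_1,A_2,\dots\}$ is almost surely dense in $\GL_d(\R)$.

Suppose that $\Sigma$ is dense and $\alpha_k>\alpha>0$ for all $k$. Choose $F_k$ whose winning set $G_k$ has measure above $\alpha$. Let $t_k$ be a median of $F_k$ under $\mu$ conditioned on $G_k$. The sets $U_k=G_k\cap\{F_k\le t_k\}$ and $V_k=\{F_k\ge t_k\}$ have measure at least $\alpha/2$. But $z\in U_k$ implies $A_rz\notin V_k$ whenever $r<k$. This contradicts Lemma~\ref{lem:mixing}, so $\alpha_k\to0$ almost surely.

(c) The scalars $P_1,P_2,P_3$ are almost surely distinct and nonzero. Use them as equally likely inputs with labels $2,3,1$ respectively. Classifying all three correctly would give
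\[
F(P_1P_3)\ge F(P_2P_3)>F(P_1P_2)\ge F(P_1P_3).
\]
So every scorer has risk at least $1/3$, whereas $R^*=0$.
\end{IEEEproof}

The argument relied on two lemmas, which we now prove.

\begin{lem}\label{lem:dense}
For $d\ge2$ there is a nonempty open set of pairs $(A,B)\in\GL_d(\R)^2$ for which the closure of the semigroup generated by $A$ and $B$ contains $\SL_d(\R)$.
\end{lem}

\begin{IEEEproof}
We use the following case of \cite[Theorem 2.1]{BG}. There is an open neighborhood $\Omega$ of $I$ in $\SL_d(\R)$, on which the logarithm is defined, such that elements of $\Omega$ generate a dense subgroup whenever their logarithms generate the Lie algebra $\mathfrak{sl}_d(\R)$. We may take $\Omega$ to have compact closure.

Let $D$ be traceless and diagonal, with all differences $D_{ii}-D_{jj}$, $i\ne j$, distinct. Let $Y_{ij}=i-j$. The off-diagonal matrix units are eigenvectors of $[D,\cdot]$ with distinct eigenvalues, and $Y$ has a nonzero component along each of them. Hence $D$ and $Y$ generate $\mathfrak{sl}_d(\R)$.

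The matrix $Y$ is skew-symmetric of rank two. So there is an arbitrarily small $\tau>0$ for which $T=\exp(\tau Y)$ has finite order. Choose $\tau$ so that $T$ and $\exp(\tau D)$ lie in $\Omega$, with logarithms $\tau Y$ and $\tau D$. Put
\[
A_0=2\exp(\tau D),\qquad B_0=A_0^{-1}T .
\]

\emph{The group.}
Generating the Lie algebra is an open condition. So for $(A,B)$ near $(A_0,B_0)$, the matrices $A$ and $AB$, rescaled to determinant one, generate a dense subgroup of $\SL_d(\R)$. Rescaling does not affect commutators, and $\SL_d(\R)$ is perfect. Thus the closure of the \emph{group} generated by $A,B$ contains $\SL_d(\R)$. It remains to approximate $A^{-1}$ and $B^{-1}$ by positive words in $A,B$.

\emph{The semigroup.}
Since $A_0B_0$ has finite order, the semigroup generated by $A_0,B_0$ is a group. Its closure contains $2^i\SL_d(\R)$ for every $i\in\Z$. Consequently any matrix of positive determinant can be moved into the open set
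\[
V=\{cg:\ 1<c<4,\ g\in\Omega\}
\]
by left multiplication with a positive word in $A_0,B_0$.

The closure $\overline V$ is compact in $\GL_d(\R)$. By continuity and compactness, the following holds for all $(A,B)$ near $(A_0,B_0)$: for every $v\in\overline V$ and $C\in\{A,B\}$, some positive word $u$ in $A,B$ satisfies $uCv\in V$.

Fix such a pair and such a $C$. Build a sequence $v_{i+1}=u_iCv_i$ in $V$. By compactness there are $i<i'$ with $v_{i'}v_i^{-1}$ arbitrarily close to $I$. This product equals $wC$ for a positive word $w$. Hence $C^{-1}$ is a limit of positive words.
\end{IEEEproof}

\begin{lem}\label{lem:mixing}
Let $d\ge3$, and let the closure of $\Sigma\subseteq\GL_d(\R)$ contain $\SL_d(\R)$. Let $U_N,V_N\subseteq\R^d$ be Borel sets such that, for each $g\in\Sigma$,
\[
\ind_{U_N}\cdot(\ind_{V_N}\circ g)\to0\quad\text{in }L^1_{\rm loc}.
\]
Then $\min(\mu(U_N),\mu(V_N))\to0$ for every probability measure $\mu$ with a density.
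\end{lem}

\begin{IEEEproof}
Suppose not. Pass to a subsequence on which both measures are bounded below and the indicators converge weak-$*$ in $L^\infty$, to Borel functions $\bar u,\bar v:\R^d\to[0,1]$. Neither limit is almost everywhere zero. Put $u_N=\ind_{U_N}-\bar u$ and $v_N=\ind_{V_N}-\bar v$.

\emph{Step 1: directions of oscillation.}
Let $\mathbb S$ be the unit sphere, and let a hat denote the unitary Fourier transform. We use the theorem of Tartar and G\'erard \cite{Tartar,Gerard}. If $u_N\to0$ weakly in $L^2_{\rm loc}$, then along a subsequence there is a nonnegative Radon measure $M$ on $\R^d\times\mathbb S$ such that
\[
\int|\widehat{\varphi u_N}(\xi)|^2\,\psi(\xi/\|\xi\|)\,d\xi\ \longrightarrow\ \int\varphi(x)^2\psi(\eta)\,dM(x,\eta)
\]
for all real $\varphi\in C_c(\R^d)$ and $\psi\in C(\mathbb S)$. Let $M'$ be the corresponding measure for $v_N$.

Taking $\psi=1$ and using $|u_N|,|v_N|\le1$ shows that both marginals on $\R^d$ are at most Lebesgue measure. So we can write $dM=d\theta_x(\eta)\,dx$ and $dM'=d\theta'_x(\eta)\,dx$, with Borel families of measures on $\mathbb S$ of mass at most one.

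For invertible $g$ put $g^*\eta=g^\top\eta/\|g^\top\eta\|$. We have $\widehat{f\circ g}(\xi)=|\det g|^{-1}\hat f(g^{-\top}\xi)$. Applying this to $f=(\varphi\circ g^{-1})v_N$ shows that the corresponding limit for $v_N\circ g$ is
\begin{equation}\label{eq:transport}
\frac1{|\det g|}\int\varphi(g^{-1}z)^2\psi(g^*\eta)\,dM'(z,\eta)
=\int\varphi(x)^2\!\int\psi(g^*\eta)\,d\theta'_{gx}(\eta)\,dx .
\end{equation}
The left side is continuous in $g$.

\emph{Step 2: disjoint sets must oscillate in common directions.}
For $g\in\Sigma$, the hypothesis and weak-$*$ convergence give
\[
\int\varphi^2\,u_N\,(v_N\circ g)\ \longrightarrow\ -\int\varphi^2\,\bar u\,(\bar v\circ g).
\]
Let $\psi$ be continuous and strictly positive. Apply Plancherel's identity to the left side, followed by $2|ab|\le\psi|a|^2+|b|^2/\psi$. In the limit,
\begin{equation}\label{eq:integrated}
2\int\varphi(x)^2\bar u(x)\bar v(gx)\,dx
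\le\int\varphi(x)^2\left[\int\psi\,d\theta_x+\int\frac{d\theta'_{gx}(\eta)}{\psi(g^*\eta)}\right]dx .
\end{equation}
The left side is continuous in $g$, because $g\mapsto\bar v\circ g$ is continuous in $L^1_{\rm loc}$. The right side is continuous by \eqref{eq:transport}. Hence \eqref{eq:integrated} holds for every $g\in\SL_d(\R)$.

Since $\varphi$ is arbitrary, Fubini's theorem gives, for almost every $(x,g)\in\R^d\times\SL_d(\R)$,
\begin{equation}\label{eq:pointwise}
2\bar u(x)\bar v(gx)\le\int\psi\,d\theta_x+\int\frac{d\theta'_{gx}(\eta)}{\psi(g^*\eta)} .
\end{equation}
By using a countable dense family, we may take the exceptional set to be the same for all $\psi$.

\emph{Step 3: restriction to a stabilizer.}
Choose $x_0\ne0$ with $\bar u(x_0)>0$ such that \eqref{eq:pointwise} holds at $(x_0,g)$ for almost every $g$. Let $H$ be the stabilizer of $x_0$ in $\SL_d(\R)$. Right translations preserve null sets. So by Fubini's theorem, for almost every $g_0$, the inequality holds at $(x_0,g_0h)$ for Haar-almost every $h\in H$.

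The map $g\mapsto gx_0$ is a submersion onto $\R^d\setminus\{0\}$. We can therefore choose such a $g_0$ with $\bar v(g_0x_0)>0$. Put $\theta=\theta_{x_0}$, let $\theta''$ be the image of $\theta'_{g_0x_0}$ under $g_0^*$, and put $c=2\bar u(x_0)\bar v(g_0x_0)$. Since $(g_0h)^*=h^*\circ g_0^*$,
\begin{equation}\label{eq:stabilizer}
0<c\le\int\psi\,d\theta+\int\frac{d\theta''(\eta)}{\psi(h^*\eta)}
\end{equation}
for almost every $h\in H$. By continuity it holds for every $h\in H$.

\emph{Step 4: a shear separates the directions.}
Since $d\ge3$, there are uncountably many unit vectors orthogonal to $x_0$. Choose one, $p$, such that neither $p$ nor $-p$ is an atom of $\theta+\theta''$. For each unit vector $\eta\ne\pm p$, the vectors $a\in p^\perp$ orthogonal to $\eta$ form a proper subspace of $p^\perp$. By Fubini's theorem, some $a\in p^\perp$ therefore satisfies $\theta''(a^\perp\cap\mathbb S)=0$.

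The matrices $h_t=I+t\,ap^\top$ have determinant one and fix $x_0$. Moreover $h_t^\top\eta=\eta+t\langle a,\eta\rangle p$. So $h_t^*\eta$ tends to $p$ or $-p$ as $t\to\infty$, for $\theta''$-almost every $\eta$. Dominated convergence in \eqref{eq:stabilizer} yields
\[
c\le\int\psi\,d\theta+\frac1{\min(\psi(p),\psi(-p))}.
\]
Given $K>1$, choose a continuous $\psi$ with values in $[1/K,K]$ that equals $K$ at $\pm p$ and equals $1/K$ outside a neighborhood of $\{p,-p\}$ of $\theta$-measure at most $K^{-2}$. Then $c\le3/K$. Letting $K\to\infty$ gives a contradiction.
\end{IEEEproof}

\end{document}
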